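# ADAPTIVE WEIGHTS SMOOTHING WITHOUT SAMPLE SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive weights smoothing (AWS) alternates between local least squares fits and a data-driven update of the weights. The rate theorem of Polzehl and Spokoiny for this method assumes a fresh sample at each iteration, whereas the algorithm uses one sample throughout. We remove this assumption for regular designs and statistical kernels that are analytic at the origin, including the default exponential kernel. We prove the propagation condition and an oracle inequality valid at all design points simultaneously. For local polynomials this gives the rate $(\log n/n)^{s/(2s+d)}$, which is optimal in the uniform norm. We also prove that AWS is asymptotically efficient in a homogeneous Gaussian model. Two examples show that, without conditions of this kind, reusing the sample can destroy propagation.

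*Mathematics Subject Classification.* 62G08.

*Key words and phrases.* adaptive weights; propagation; oracle inequality; tree expansion.

## 1. Introduction

Polzehl and Spokoiny (2003), cited below as PS2003, extended the AWS method of Polzehl and Spokoiny (2000) to varying coefficient regression. Their main result, Theorem 6.6, bounds the error at a point of smoothness $s$ by a multiple of $(\lambda/n)^{s/(2s+d)}$, where $\lambda\ge C\log n$ is a tuning parameter. It rests on the *propagation condition*: where the local model fits, the adaptive weights do not obstruct smoothing. Both results are proved under assumption (A0), which provides an independent sample for each iteration. Enforcing (A0) by splitting the data changes the algorithm and weakens the bound to $(\log^2n/n)^{s/(2s+d)}$. PS2003 leave the single sample case open.

The same difficulty appears in later work. The likelihood theory of Polzehl and Spokoiny (2006) relies in part on a similar independence assumption. Becker and Mathé (2013) and Becker (2013) avoid it for local constant models. They assume instead that the quantiles of the normalized error of the adaptive estimate do not increase with the iteration, and they calibrate $\lambda$ by simulation.

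One case is elementary. If the statistical kernel equals one near the origin, induction shows that under homogeneity the weights equal the nonadaptive weights with high probability. For the exponential kernel recommended in PS2003 this argument is unavailable, since the weights depend on the noise at every step.

This paper treats the single sample algorithm directly, with its asymmetric test statistic, any memory parameter, and a variance estimated from the same data. Apart from propagation and the optimal rate, we obtain a first order expansion of the estimate, which yields asymptotic normality. The rate itself is known for other adaptive methods, such as those descending from Lepski (1990). What is new is that the AWS iteration attains it.

The proof expands the iterates in a series indexed by trees. Such expansions are used for iterations with random matrices by Bayati, Lelarge and Montanari (2015) and Jones and Pesenti (2024). We estimate moments with a spanning tree adapted to the scales, a device from multiscale power counting, see Rivasseau (1991). We sum the series by Cauchy's method of majorants. Two steps are specific to our problem. A counting lemma shows that dependence across bandwidths costs only a constant per node. A cutting argument then controls trees of all sizes with moments of total degree $O(\log n)$.

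Section 2 recalls the procedure. Section 3 contains the results, and Section 4 discusses their limits. The tree expansion is developed in the Appendix.

## 2. Local models and adaptive weights

We observe $Y_i=f(X_i)+\varepsilon_i$, $i=1,\dots,n$. The design points are fixed elements of a metric space, with distances $\rho_{ij}$. Basis functions $\psi_1,\dots,\psi_p$ define the vectors $\Psi_i=(\psi_1(X_i),\dots,\psi_p(X_i))^\top$. We write $\|v\|_B^2=v^\top Bv$, use $\preceq$ for the order of symmetric matrices, and put $0^0=1$.

2.1. **The procedure.** The kernels $K_l,K_s:[0,\infty)\to[0,1]$ equal one at the origin, and $K_l$ vanishes on $(1,\infty)$. Fix $a>1$ and a memory parameter $\eta\in[0,1)$. Put
$$h_k=a^kh_0,\qquad \kappa_{ij}^{(k)}=K_l(\rho_{ij}^2/h_k^2),\qquad k=0,\dots,k^*.$$
The parameter $\lambda$ and the variance estimate $\widehat\sigma^2$ enter only through $\Lambda=\lambda\widehat\sigma^2$.

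Weights $w_{ij}^{(k)}$ determine
$$B_i^{(k)}=\sum_jw_{ij}^{(k)}\Psi_j\Psi_j^\top,\qquad \widehat\theta_i^{(k)}=(B_i^{(k)})^{-1}\sum_jw_{ij}^{(k)}\Psi_jY_j .$$
We start with $w_{ij}^{(0)}=\kappa_{ij}^{(0)}$ and suppose that all $B_i^{(0)}$ are invertible. For $k\ge1$,
$$s_{ij}^{(k)}=\frac1{2\Lambda}\big\|\widehat\theta_i^{(k-1)}-\widehat\theta_j^{(k-1)}\big\|^2_{B_i^{(k-1)}},\qquad w_{ij}^{(k)}=\eta w_{ij}^{(k-1)}+(1-\eta)\kappa_{ij}^{(k)}K_s(s_{ij}^{(k)}).$$
The final estimate is $\widehat f_i=\Psi_i^\top\widehat\theta_i^{(k^*)}$. As in the theory of PS2003, their extension penalty is set to zero. For local constant fitting it vanishes anyway.

The optional *control step* accepts step $k$ at $X_i$ only if
$$\big\|\widehat\theta_i^{(k)}-\widehat\theta_i^{(m)}\big\|^2_{B_i^{(m)}}\le2\Lambda,\qquad 0\le m<k. \tag{2.1}$$
This is the rule used in Theorem 6.6 of PS2003, with the initial estimate included in the comparisons. A step is also rejected if $B_i^{(k)}$ is singular. After a rejection the previous weights and estimate are kept.

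2.2. **The nonadaptive counterpart.** Put $s_{ij}^{(0)}=0$. As long as no step has been rejected,
$$w_{ij}^{(k)}=\sum_{m=0}^kc_{km}\kappa_{ij}^{(m)}K_s(s_{ij}^{(m)}), \tag{2.2}$$
where $c_{k0}=\eta^k$ and $c_{km}=(1-\eta)\eta^{k-m}$ for $m\ge1$. These coefficients sum to one. Replacing $K_s$ by $1$ gives deterministic weights $\bar w_{ij}^{(k)}$, matrices $\bar B_i^{(k)}$ and linear estimates $\widetilde\theta_i^{(k)}$.

## 3. Properties of AWS with a single sample

Fix a nonempty set $G$ of indices, a step $k^\circ\le k^*$ and a number $t\ge\log\max(3,n,k^*+1)$. Define
$$V_k=\Big\{i:\ \min_{j\in G}\rho_{ij}\le h_{k+1}+\dots+h_{k^\circ}\Big\},\quad -1\le k\le k^\circ,\qquad V=V_{-1}.$$
The estimates on $G$ at step $k^\circ$ depend only on the observations in $V$. We use three conditions.

**(C1)** On some interval $[0,s_0]$ with $s_0>0$, the kernel $K_s$ is the sum of a convergent power series at $0$.

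**(C2)** There are $D\ge1$ and $N_0\le\dots\le N_{k^\circ}$ with $N_k\le DN_{k-1}$ such that, for all $i\in V$ and $k\le k^\circ$, the matrix $\bar B_i^{(k)}$ is invertible,
$$\#\{j:\rho_{ij}\le h_k\}\le N_k,\qquad\text{and}\qquad N_k\Psi_j\Psi_j^\top\preceq D\bar B_i^{(k)}\ \text{ whenever }\rho_{ij}\le(1+a)h_k .$$

**(C3)** The errors are independent and centered, and one of the following holds for all $j$:

- (i) $\varepsilon_j$ is symmetric and $E\varepsilon_j^{2l}\le(2l-1)!!\,\sigma^{2l}$ for $l\ge1$;
- (ii) $E|\varepsilon_j|^l\le l!\,\sigma^l$ for $l\ge2$, and $N_0\ge t$.

Condition (C1) covers $e^{-u}\mathbf 1(u\le6)$, $(1-u)_+$ and all kernels with a plateau. No smoothness of $K_l$ is needed. Condition (C2) strengthens (A6) of PS2003 by imposing it throughout a neighborhood. Section 3.4 derives it from the usual assumptions for local polynomials. Condition (C3) includes Gaussian noise and allows unequal variances.

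Unless stated otherwise, positive constants $c,C$ depend only on $p,D,\eta$ and $K_s$. The value of $c$ is fixed by Theorem 3.1, while $C$ may change from line to line.

3.1. **Nearly homogeneous regions. Propagation.**

**Theorem 3.1.** *Let (C1)–(C3) hold, and let $|f(X_j)-\Psi_j^\top\theta|\le\delta$ for some $\theta$ and all $j\in V$. There is an event $\Omega$, not depending on $\Lambda$, with $P(\Omega)\ge1-e^{-t}$ and the following property. On $\Omega$, for every $\Lambda$ with*
$$\sigma\sqrt t+\delta\sqrt{N_{k^\circ}}\le c\sqrt\Lambda, \tag{3.1}$$
*all $k\le k^\circ$ and all $i\in V_k$:*

*(a) $K_s(s_{ij}^{(k)})\ge1-C(\sigma^2t+\delta^2N_{k^\circ})/\Lambda>1/2$ whenever $\rho_{ij}\le h_k$;*

*(b) $\|\widehat\theta_i^{(k)}-\theta\|_{\bar B_i^{(k)}}\le C(\sigma\sqrt t+\delta\sqrt{N_{k^\circ}})<\sqrt\Lambda/2$;*

*(c) step $k$ is accepted at $X_i$, whether or not the control step is used.*

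The proof is in the Appendix. Since $\Omega$ does not depend on $\Lambda$, both $\lambda$ and $\widehat\sigma$ may be computed from the same data. For $\delta=0$ and $t\asymp\log n$, condition (3.1) requires $\lambda\widehat\sigma^2\ge C\sigma^2\log n$. This is the order required in PS2003 under (A0).

The first consequence concerns piecewise constant functions. It is a regression analogue of Theorem 1 of Becker and Mathé (2013), and uses their separation argument. It makes no assumption on the distribution of the adaptive estimates.

**Corollary 3.2.** *Let $\Psi_i\equiv1$, $\kappa_{ij}^{(0)}=\mathbf 1(i=j)$, and $K_s=0$ on $(\bar u,\infty)$. Suppose the design splits into $M$ regions, each satisfying (C1)–(C3) as a design of its own, at all its points and with $k^\circ=k^*$. Let $f$ be constant on each region, with values at least $(\sqrt{2\bar u}+1)\sqrt\Lambda$ apart, where $\sigma\sqrt t\le c\sqrt\Lambda$. Then, with probability at least $1-Me^{-t}$, AWS coincides with separate runs on the true regions, and (a)–(c) hold within each region.*

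*Proof.* Apply Theorem 3.1 to the separate runs. There $\bar B_i^{(k)}\ge B_i^{(k)}\ge w_{ii}^{(k)}=1$, so all errors are smaller than $\sqrt\Lambda/2$. Penalties between different regions therefore exceed $\bar u$. By induction on $k$, the joint run gives such pairs weight zero and agrees with the separate runs. □

3.2. **Comparison with linear smoothing. Efficiency.** The next result compares AWS with its nonadaptive counterpart on a finer scale.

**Theorem 3.3.** *Under the conditions of Theorem 3.1, let the number $\Lambda_0$ satisfy (3.1). Then, for $k\le k^\circ$ and $i\in V_k$,*
$$E\Big[\mathbf 1_\Omega\sup_{\Lambda\ge\Lambda_0}\big\|\widehat\theta_i^{(k)}-\widetilde\theta_i^{(k)}\big\|_{\bar B_i^{(k)}}\Big]\le C\,\frac{(\sigma+\delta\sqrt{N_{k^\circ}})^3}{\Lambda_0}.$$

The proof is in the Appendix. If $\delta\sqrt{N_{k^\circ}}=O(\sigma)$ and $\Lambda_0\asymp\lambda\sigma^2$, the right side is $O(\sigma/\lambda)$. The standard deviation of the linear estimate in this norm is typically of order $\sigma$, so the effect of adaptation is negligible.

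**Corollary 3.4.** *Let $f(X_j)=\Psi_j^\top\theta$ for all $j$, with i.i.d. $\mathcal N(0,\sigma^2)$ errors. Let (C1) and (C2) hold at all points with $k^\circ=k^*<n$, where $p,D,\eta,K_s$ stay fixed as $n\to\infty$. Suppose that $\lambda\ge2c^{-2}\log n$, $P(\widehat\sigma^2\ge\sigma^2/2)\to1$, and $w_*:=\min_j\bar w_{ij}^{(k^*)}\to1$. Let $\widehat\theta$ be the global least squares estimate and $B=\sum_j\Psi_j\Psi_j^\top$. Then*
$$\|\widehat\theta_i^{(k^*)}-\widehat\theta\|_B=o_P(\sigma),\qquad \sigma^{-1}B^{1/2}(\widehat\theta_i^{(k^*)}-\theta)\Rightarrow\mathcal N(0,I_p).$$

*Proof.* We have $\bar B_i^{(k^*)}\succeq w_*B$. Theorem 3.3 with $t=\log n$ and $\Lambda_0=\lambda\sigma^2/2$ gives $\|\widehat\theta_i^{(k^*)}-\widetilde\theta_i^{(k^*)}\|_B=o_P(\sigma)$. The difference $\widetilde\theta_i^{(k^*)}-\widehat\theta$ is centered, with covariance
$$\operatorname{Cov}\widetilde\theta_i^{(k^*)}-\sigma^2B^{-1}\preceq\sigma^2(w_*^{-1}-1)B^{-1}.$$
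Both claims follow, since $\widehat\theta\sim\mathcal N(\theta,\sigma^2B^{-1})$. □

The condition $w_*\to1$ holds if $K_l$ is continuous at zero, $a$ is fixed, and the ratio of $h_{k^*}$ to the diameter of the design tends to infinity. PS2003 mention closeness to the global estimate under (A0), without a proof.

3.3. **Accuracy of the final estimate.** For an arbitrary function $f$, put $H_k=h_0+\dots+h_k\le ah_k/(a-1)$ and
$$\delta_k(i)=\min_\theta\ \max_{j:\,\rho_{ij}\le H_k}|f(X_j)-\Psi_j^\top\theta| .$$

**Theorem 3.5.** *Let (C1)–(C3) hold at all points with $k^\circ=k^*$, and let the control step be used. With probability at least $1-n(k^*+1)e^{-t}$, for all $\Lambda\ge4c^{-2}\sigma^2t$ and all $i$,*
$$|\widehat f_i-f(X_i)|\le C\min_{0\le k\le k^*}\Big\{\delta_k(i)+\sqrt{\Lambda/N_k}\Big\}.$$

*Proof.* We use the control step as in PS2003. Intersect the events of Theorem 3.1 for $G=\{i\}$, $k^\circ=k$ and $\delta=\delta_k(i)$, over all $i$ and $k$.

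Fix $i$ and $\Lambda$. Call $k$ admissible if $\delta_k(i)\sqrt{N_k}\le c\sqrt\Lambda/2$. Such $k$ satisfy (3.1) and form an initial segment. By (C2),
$$|\Psi_i^\top v|\le\sqrt{D/N_k}\,\|v\|_{\bar B_i^{(k)}}. \tag{3.2}$$

Let $m$ be the last admissible step. Parts (a) and (c) give $B_i^{(m)}\succeq\bar B_i^{(m)}/2$. The final estimate either equals $\widehat\theta_i^{(m)}$ or has passed the comparison (2.1) with it. Hence
$$\|\widehat\theta_i^{(k^*)}-\widehat\theta_i^{(m)}\|_{\bar B_i^{(m)}}\le2\sqrt\Lambda .$$
Together with (b) and (3.2), this bounds the error by $C\sqrt{\Lambda/N_m}$. For $k\le m$ this is at most $C\sqrt{\Lambda/N_k}$. For $k>m$ it is at most $C\delta_k(i)$, because
$$\delta_k(i)\ge\delta_{m+1}(i)>\tfrac c2\sqrt{\Lambda/(DN_m)} .$$

Suppose finally that no step is admissible. The initial estimate does not depend on $\Lambda$, so the first inequality in (b) still holds with $k^\circ=0$. By (2.1) and (3.2), the error is at most $C(\delta_0(i)+\sqrt{\Lambda/N_0})\le C\delta_0(i)$. Since $\delta_0(i)\le\delta_k(i)$ for all $k$, the claim follows. □

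3.4. **Rate of estimation for local polynomials.** Let the design lie in $[0,1]^d$, and let $\psi$ be the vector of monomials of degree less than an integer $\bar s\ge1$. Write $\underline h_k=\min(h_k,1)$. We assume the standard design condition, compare Tsybakov (2009, Section 1.6).

**(C4)** For all $i$ and $k\le k^*$, we have $\#\{j:\rho_{ij}\le h_k\}\le C_Xn\underline h_k^d$ and
$$\sum_j\kappa_{ij}^{(k)}\,\psi\Big(\frac{X_j-X_i}{\underline h_k}\Big)\psi\Big(\frac{X_j-X_i}{\underline h_k}\Big)^\top\succeq C_X^{-1}n\underline h_k^d\,I .$$

This implies (C2) with $N_k=C_Xn\underline h_k^d$. Indeed, (C2) is invariant under a change of basis, $\bar w_{ij}^{(k)}\ge(1-\eta)\kappa_{ij}^{(k)}$, and the relevant arguments of $\psi$ have norm at most $\max(1+a,\sqrt d)$.

**Theorem 3.6.** *Let $n\ge3$ and $k^*<n$. Let (C1), (C3) and (C4) hold with $t=3\log n$, and let the control step be used. With probability at least $1-1/n$, the following holds simultaneously for all $\Lambda\ge12c^{-2}\sigma^2\log n$, all $i$, all $s\in(0,\bar s]$ and all $L>0$.*

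*Suppose that $h=(\Lambda/(nL^2))^{1/(2s+d)}$ lies in $[h_0,\underline h_{k^*}]$, and that some polynomial $P$ of degree less than $\bar s$ satisfies $|f(X_j)-P(X_j)|\le L\rho_{ij}^s$ for $\rho_{ij}\le ah/(a-1)$. Then*
$$|\widehat f_i-f(X_i)|\le C\,L^{d/(2s+d)}(\Lambda/n)^{s/(2s+d)} .$$
*Here $c$ and $C$ depend only on $d,\bar s,a,\eta,C_X$ and $K_s$.*

*Proof.* Choose $k$ with $h/a<h_k\le h$. Then $\delta_k(i)\le CLh^s$ and $\sqrt{\Lambda/N_k}\le C\sqrt{\Lambda/(nh^d)}=CLh^s$. Apply Theorem 3.5. □

With $\Lambda\asymp\sigma^2\log n$, the maximal error over the design for a Hölder function is of order $(\log n/n)^{s/(2s+d)}$. This is the minimax rate in the uniform norm, see Stone (1982). The parameters $s$ and $L$ are unknown to the procedure and may vary with $i$.

3.5. **The role of the conditions.** Under (A0), Theorem 6.1 of PS2003 gives propagation for $\lambda\ge C\log n$ with no condition on the design and no smoothness of $K_s$. With a single sample that statement is false.

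Take $n$ points at mutual distance one, such as the vertices of a regular simplex. Let $\Psi_i\equiv1$ and $f=0$, with standard Gaussian errors. Use $\widehat\sigma=1$, $\eta=0$, $a=2$, no control step, and
$$K_l(u)=(1-u)_+,\qquad K_s(u)=(1-u^\varsigma)_+ .$$
Consider two cases.

- Case 1: $\varsigma=1$ and $h_0=1/\sqrt2$. With $N_0=1$ and $N_1=N_2=n$, only the growth bound $N_1\le DN_0$ fails for fixed $D\ge2$.
- Case 2: $\varsigma=1/4$ and $h_0=\sqrt2$. Condition (C2) holds with $N_k=n$ and $D=2$, and only (C1) fails.

**Proposition 3.7.** *In both cases, if $\lambda\to\infty$ and $\lambda=o(n^{1/3})$, then $P(K_s(s_{12}^{(2)})=0)\to1$.*

*Proof.* In Case 1, $\widehat\theta_i^{(0)}=\varepsilon_i$ and $B_i^{(0)}=1$. In Case 2, $\widehat\theta_i^{(0)}=(\varepsilon_i+\sum_j\varepsilon_j)/(n+1)$ and $B_i^{(0)}=(n+1)/2$. Hence
$$K_s(s_{ij}^{(1)})=1-\min(1,\mu|\varepsilon_i-\varepsilon_j|^{2\varsigma}),$$
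where $\mu=1/(2\lambda)$ in Case 1 and $\mu=(4(n+1)\lambda)^{-1/4}$ in Case 2. In both cases $\mu\to0$ and $n\mu^2/\lambda\to\infty$. For $j\ne i$ the weights $\kappa_{ij}^{(1)}$ equal a constant $\kappa\ge1/2$.

Put $F(y)=E\,|y-\varepsilon_1|^{2\varsigma}\varepsilon_1$. Conditioning on $\varepsilon_i$ and using Chebyshev's inequality and $n^{-1/2}=o(\mu)$, we obtain for $i=1,2$
$$B_i^{(1)}=n(\kappa+o_P(1)),\qquad\widehat\theta_i^{(1)}=-\mu\,(F(\varepsilon_i)+o_P(1)).$$
The function $F$ is real analytic, with $F(0)=0$ and $F(y)<0$ for $y>0$. Thus $F(\varepsilon_1)\ne F(\varepsilon_2)$ almost surely, and
$$s_{12}^{(2)}=\frac{\kappa n\mu^2}{2\lambda}\big(F(\varepsilon_1)-F(\varepsilon_2)+o_P(1)\big)^2\to\infty$$
in probability. □

The symmetric statistic used in the theory of PS2003 multiplies the first penalty by $1/2$ and the second by $1/2+o_P(1)$. The conclusion is then the same.

## 4. Summary and open problems

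For regular designs and kernels analytic at the origin, AWS needs no sample splitting. Propagation holds with $\lambda$ of order $\log n$, the estimate is efficient in the homogeneous Gaussian model, and the controlled procedure attains the optimal uniform rate adaptively.

Three restrictions of the theory in PS2003 remain. The extension penalty is switched off, because its positive part is not analytic. Theorems 3.5 and 3.6 use the control step, although Theorems 3.1 and 3.3 do not. Finally, our constants are not optimized, and the results do not cover the fixed values of $\lambda$ used in practice.

## 5. Appendix

We work under the conditions of Theorem 3.1. Indices run over $V$, and all steps are at most $k^\circ$.

5.1. **A recursion for the normalized statistics.** If $m\le k$ and $\rho_{ij}\le ah_k$, then (C2) gives
$$\bar B_i^{(m)}\preceq\sum_{l:\,\rho_{il}\le h_k}\Psi_l\Psi_l^\top\preceq D\bar B_j^{(k)}. \tag{5.1}$$
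This one sum runs over the whole design. It has at most $N_k$ terms, and each of its points lies within $(1+a)h_k$ of $X_j$.

Put $S_i^k=(\bar B_i^{(k)})^{1/2}$, $\Delta_j=f(X_j)-\Psi_j^\top\theta$ and $\xi_j=\varepsilon_j/\sigma$. For $i\in V_k$ define
$$z_i^k=\Lambda^{-1/2}(S_i^k)^{-1}\sum_jw_{ij}^{(k)}\Psi_j(\Delta_j+\varepsilon_j),\qquad U_i^k=(S_i^k)^{-1}B_i^{(k)}(S_i^k)^{-1}-I .$$
The *state* $u_i^k=(z_i^k,U_i^k)$ has $\bar p=p+p^2$ coordinates, and
$$S_i^k(\widehat\theta_i^{(k)}-\theta)=\sqrt\Lambda\,(I+U_i^k)^{-1}z_i^k. \tag{5.2}$$

Let $m\ge1$, $i\in V_m$ and $\rho_{ij}\le h_m$. The matrix $Q=S_i^{m-1}(S_j^{m-1})^{-1}$ has norm at most $\sqrt D$ by (5.1). Writing $u_i^{m-1}=(z,U)$ and $u_j^{m-1}=(z',U')$, we get from (5.2)
$$s_{ij}^{(m)}=\tfrac12\,y^\top(I+U)y,\qquad y=(I+U)^{-1}z-Q(I+U')^{-1}z'.$$
This rational function does not involve $\Lambda$. It vanishes to second order at the origin.

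By (C1) there is therefore a radius $u_0\in(0,1/(2p)]$, depending only on $p,D,K_s$, such that
$$K_s(s_{ij}^{(m)})=1+\chi_{ij}^m(u_i^{m-1},u_j^{m-1})$$
whenever both states have sup norm at most $u_0$. Here $\chi_{ij}^m$ is a deterministic function, holomorphic near the closed polydisc of radius $u_0$ in $\mathbb C^{2\bar p}$. On this polydisc,
$$|\chi_{ij}^m(x)|\le C|x|_\infty^2\le1. \tag{5.3}$$
Its Taylor coefficient with multi-index $\alpha$ vanishes for $|\alpha|<2$. By Cauchy's estimate it is at most $u_0^{-|\alpha|}$ in modulus. Set $\chi_{ij}^0=0$.

Let $\phi_{ij}^k=\sqrt{N_k}\,(S_i^k)^{-1}\Psi_j$. By (C2), $|\phi_{ij}^k|^2\le D$ for $\rho_{ij}\le h_k$. Put
$$\beta=\delta\sqrt{N_{k^\circ}/\Lambda},\qquad\gamma=\sigma\sqrt{t/\Lambda},\qquad \Delta_j^k=\frac{\Delta_j}{\delta}\sqrt{N_k/N_{k^\circ}}\in[-1,1],$$
with $\Delta_j^k=0$ if $\delta=0$. Condition (3.1) reads $\beta+\gamma\le c$.

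If $i\in V_k$, $m\le k$ and $\rho_{ij}\le h_m$, then $i,j\in V_{m-1}$. Suppose that
$$\text{for all }l<k\text{ and }j\in V_l,\ \text{ step }l\text{ is accepted at }X_j\text{ and }|u_j^l|_\infty\le u_0. \tag{5.4}$$
Then (2.2) shows that the state proposed at step $k$ for $i\in V_k$ is
$$U_i^k=\sum_{m\le k}c_{km}\sum_j\frac{\kappa_{ij}^{(m)}}{N_k}\,\phi_{ij}^k(\phi_{ij}^k)^\top\chi_{ij}^m,$$
$$z_i^k=\sum_{m\le k}c_{km}\sum_j\kappa_{ij}^{(m)}\phi_{ij}^k\Big(\frac{\beta\Delta_j^k}{N_k}+\frac{\gamma\xi_j}{\sqrt{tN_k}}\Big)(1+\chi_{ij}^m).$$

Expand $\chi_{ij}^m$ in its Taylor series. Each term has a *label* $\ell$, consisting of the gap $g=k-m$, a multi-index $\alpha\in\mathbb N_0^{2\bar p}$, and one of three kinds:

| kind | occurs in | restriction | $b(\ell)$ | $\zeta_j$ | $\omega$ |
|---|---|---|---|---|---|
| Gram | $U$ | $\lvert\alpha\rvert\ge2$ | $D\eta^gu_0^{-\lvert\alpha\rvert}$ | $1/N_k$ | $1$ |
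| bias | $z$ | $\lvert\alpha\rvert\ne1$ | $\beta D\eta^gu_0^{-\lvert\alpha\rvert}$ | $1/N_k$ | $1$ |
| noise | $z$ | $\lvert\alpha\rvert\ne1$ | $\gamma D\eta^gu_0^{-\lvert\alpha\rvert}$ | $\xi_j/\sqrt{tN_k}$ | $1/2$ |

The last column records the power of $1/N_k$ in $\zeta_j$. For $m=0$ only $\alpha=0$ occurs. Since $c_{km}\le\eta^g$, coordinate $\nu$ of the state satisfies
$$u_{i,\nu}^k=\sum_\ell b(\ell)\sum_jA_{ij}^{k,\nu,\ell}\,\zeta_j\,(u_i^{m-1},u_j^{m-1})^\alpha,\qquad|A_{ij}^{k,\nu,\ell}|\le\mathbf 1(\rho_{ij}\le h_m). \tag{5.5}$$
The arrays $A$ are deterministic and do not depend on $\Lambda$. We set them to zero for $i\notin V_k$.

5.2. **Trees and fragments.** A *tree of type* $(k,\nu)$ has a top node carrying one of the labels in (5.5). This node has $|\alpha|$ ordered *slots*, one for each factor of the monomial. A slot corresponding to $u_{i,\nu'}^{m-1}$ or $u_{j,\nu'}^{m-1}$ holds a tree $T'$ of type $(m-1,\nu')$. The value of the tree is
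$$T(i)=\sum_jA_{ij}^{k,\nu,\ell}\,\zeta_j\prod_{\text{slots}}T'(i\text{ or }j),$$
where each slot prescribes the argument. Trees are finite, and their values do not depend on $\Lambda$.

Write $|T|$ for the number of nodes and $b(T)=\prod_vb(\ell_v)$. Iterating (5.5) gives formally
$$u_{i,\nu}^k=\sum_{T\text{ of type }(k,\nu)}b(T)\,T(i). \tag{5.6}$$
Convergence is proved in Section 5.5.

A *fragment* $P$ is defined like a tree, except that some slots may be left open. Inserting vectors $x_1,\dots,x_o\in\mathbb R^V$ in its $o$ open slots gives a multilinear expression $P(i;x_1,\dots,x_o)$.

Each node $v$ has steps $m_v\le k_v$, an exponent $\omega_v$ and a summation index $j_v$. A child $v$ of $w$ has $k_v=m_w-1$. Add a *root* $*$ with index $j_*=i$, and define the *anchor* $v^-$ of each node as follows:

- the top node has anchor $*$;
- a child of $w$ in a slot with argument $j$ has anchor $w$;
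- a child of $w$ in a slot with argument $i$ has anchor $w^-$.

Thus an anchor is the root or a proper ancestor. Call an assignment $\mathbf j=(j_v)$ *feasible* if $\rho_{j_vj_{v^-}}\le h_{m_v}$ for all $v$. If $P$ has $r$ noise nodes and the inserted vectors are deterministic with sup norm at most one, then
$$P(i;x_1,\dots,x_o)=t^{-r/2}\prod_vN_{k_v}^{-\omega_v}\sum_{\mathbf j\text{ feasible}}A(\mathbf j)\prod_{v\text{ noise}}\xi_{j_v}, \tag{5.7}$$
with deterministic $|A(\mathbf j)|\le1$.

5.3. **Moment bounds.**

**Lemma 5.1.** *Take finitely many copies of a fragment, with a common root and a fixed root index. Let $\Pi$ partition their noise nodes into blocks $J$ with $|J|\ge2$. The number of feasible assignments that are constant on each block is at most*
$$\prod_v\big(DN_{k_v}^{\omega_v}\big)\prod_{J\in\Pi}N_0^{1-|J|/2}.$$

*Proof.* Join each node $v$ to $v^-$ by an edge of cost $N_{m_v}\ge1$, and merge each block into one vertex. The resulting multigraph is connected. Choose the indices along any spanning tree, starting at the root. By (C2), the number of assignments is at most the product of the costs in that spanning tree.

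For $y\ge1$ call $v$ *short* if $N_{m_v}\le y$, and *long* otherwise. Keep only the edges of short nodes, and let $Z(y)$ count the components that do not contain the root. A spanning tree built greedily in order of increasing cost (Kruskal's algorithm) has exactly $Z(y)$ edges of cost greater than $y$. So the logarithm of the number of assignments is at most
$$\int_1^\infty Z(y)\,\frac{dy}{y}.$$

Put $N_v'=N_{k_v}$ for a top node, and $N_v'=N_{m_w}=N_{k_v+1}$ for a child $v$ of $w$. Then $N_{m_v}\le N_v'\le DN_{k_v}$. We claim that
$$Z(y)\le\sum_v\omega_v\mathbf 1(N_v'>y). \tag{5.8}$$
It suffices to show that the nodes of each component $\mathcal C$ without the root contribute at least one to this sum.

Take a node $v$ of smallest depth in $\mathcal C$. Its anchor lies outside $\mathcal C$, so $v$ is long and $N_v'>y$. If $\omega_v=1$, we are done. Otherwise $v$ is a noise node and contributes $1/2$. Its block contains a second node $v'$, which also lies in $\mathcal C$. If $v'$ is long, it contributes the other half.

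Suppose that $v'$ is short. A short child of a short node $w$ is joined to $w$ or to $w^-$, and $w$ is joined to $w^-$. Hence the child and $w$ lie in the same component. Move upwards from $v'$ as long as the parent is short. This ends at a short node $v''\in\mathcal C$. It is not a top node, since it would then be joined to the root. So it has a long parent, which means $N'_{v''}>y$. As $v''$ is short and $v$ is long, they are distinct. This proves (5.8).

For $1\le y<N_0$ no node is short. Then $Z(y)$ is the number of vertices other than the root, and (5.8) improves to
$$Z(y)=\sum_v\omega_v-\sum_{J\in\Pi}(|J|/2-1).$$
Integration bounds the logarithm by $\sum_v\omega_v\log N_v'-\log N_0\sum_J(|J|/2-1)$, as required. □

**Lemma 5.2.** *Let $P$ have $r$ noise nodes, and let $q\ge2$ be even with $qr\le3t$. For deterministic vectors of sup norm at most one,*
$$\|P(i;x_1,\dots,x_o)\|_{L_q}\le(5D)^{|P|}(qr/t)^{r/2}.$$

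*Proof.* Put $R=qr$ and expand the $q$th power of (5.7). If $R=0$, the claim follows at once from Lemma 5.1. Let $R>0$.

Under (C3)(i), the expectation of $\prod\xi_{j_v}$ lies between zero and its value for standard Gaussian variables. By Wick's formula, that value is the number of pairings of the noise nodes on which $\mathbf j$ is constant. There are at most $R^{R/2}$ pairings. Lemma 5.1 gives $EP^q\le D^{q|P|}(R/t)^{R/2}$.

Under (C3)(ii), partition the noise nodes according to equality of their indices. The expectation is zero if there is a singleton block. Otherwise it is at most $\prod_J|J|!$ in modulus. Lemma 5.1 and the exponential formula give
$$EP^q\le\frac{D^{q|P|}}{t^{R/2}}\sum_\Pi\prod_{J\in\Pi}|J|!\,N_0^{1-|J|/2}\le\frac{D^{q|P|}}{t^{R/2}}\,\frac{R!}{x^R}\exp\Big(\sum_{l\ge2}N_0^{1-l/2}x^l\Big)$$
for every $x>0$. Take $x=\sqrt{R/12}\le\sqrt{N_0}/2$. The exponent is then at most $2x^2=R/6$, and $R!\,x^{-R}e^{R/6}\le(25R)^{R/2}$. Since $r\le|P|$, the claim follows. □

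5.4. **One event for all trees.** Give each label the weight $\pi(\ell)=c_p(1+g)^{-2}2^{-|\alpha|}$, where $c_p>0$ depends only on $p$ and makes these weights sum to at most $1/4$. For a fragment with $o$ open slots put $\pi(P)=4^{-o}\prod_v\pi(\ell_v)$.

A fragment of a given type is determined by the depth-first list of its labels and open slots. This list is a nonempty word in an alphabet of total weight at most $1/2$. Hence $\sum_P\pi(P)\le1$ for each type.

**Lemma 5.3.** *There are $C_1\ge9D$, depending only on $p$ and $D$, and an event $\Omega$ of probability at least $1-e^{-t}$, not depending on $\Lambda$, on which every tree satisfies*
$$\max_i|T(i)|\le W(T):=\prod_v\frac{C_1}{\pi(\ell_v)} .$$

*Proof.* We first treat small fragments. With the coordinate vectors $e_l$ of $\mathbb R^V$, define
$$\|P\|=\max_i\sum_{l_1,\dots,l_o}|P(i;e_{l_1},\dots,e_{l_o})|.$$
By multilinearity, $|P(i;x_1,\dots,x_o)|\le\|P\|\prod_l|x_l|_\infty$ for all vectors, including random ones.

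If $|P|\le t$, take $q=2\lceil t/(2|P|)\rceil$, so that $t\le q|P|\le3t$. Lemma 5.2 and Minkowski's inequality give
$$E\|P\|^q\le n\big(n^o(9D)^{|P|}\big)^q .$$
Put $C_0=3+\log(2\bar p)$. By Markov's inequality, the bound
$$\|P\|\le\frac{n^o(9De^{C_0})^{|P|}}{\pi(P)}=(4n)^o\prod_v\frac{9De^{C_0}}{\pi(\ell_v)} \tag{5.9}$$
fails with probability at most $ne^{-C_0t}\pi(P)$. There are at most $\bar pe^t$ types, and $n\le e^t$. So (5.9) holds for all fragments with $|P|\le t$, except with probability at most $\bar pe^{(2-C_0)t}\le e^{-t}/2$.

Since $E|\xi_j|\le\sqrt2$, we also have $\sum_j|\xi_j|\le3ne^t$, except with probability at most $e^{-t}/2$. Let $\Omega$ be the intersection of these two events. On $\Omega$ every node satisfies
$$\max_i\sum_j|A_{ij}^{k,\nu,\ell}\zeta_j|\le3ne^t. \tag{5.10}$$

Now let $T$ be any tree. Process its nodes from the leaves upwards. Mark a node if it, together with the descendants reachable from it through unmarked nodes only, forms a set of more than $t$ nodes, where previously marked nodes are not counted. These sets are disjoint for distinct marked nodes, so at most $|T|/t$ nodes are marked.

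Removing the marked nodes leaves fragments with at most $t$ nodes each. Every open slot of these fragments is occupied in $T$ by a different marked node. Apply (5.9) to the fragments and (5.10) to the marked nodes, again from the leaves upwards. This gives
$$\max_i|T(i)|\le(12n^2e^t)^{|T|/t}\prod_v\frac{9De^{C_0}}{\pi(\ell_v)} .$$
Since $(12n^2e^t)^{1/t}\le12e^3$, we may take $C_1=108De^{C_0+3}$. □

5.5. **Summation of the series.**

**Lemma 5.4.** *There are $c_1,C_2>0$ such that, for any numbers $\beta,\gamma\ge0$ with $\beta+\gamma\le c_1$ and every type $(k,\nu)$,*
$$\sum_{T\text{ of type }(k,\nu)}b(T)W(T)\le2C_2(\beta+\gamma)\le u_0/4 .$$

*Proof.* Suppose that the sums for all steps before $k$ are at most $x\le u_0/4$. For $k=0$ this is vacuous. Splitting off the top node bounds the sum for step $k$ by
$$\frac{C_1D}{c_p}\sum_{g\ge0}(1+g)^2\eta^g\Big[(\beta+\gamma)\sum_\alpha\Big(\frac{2x}{u_0}\Big)^{|\alpha|}+\sum_{|\alpha|\ge2}\Big(\frac{2x}{u_0}\Big)^{|\alpha|}\Big]\le C_2(\beta+\gamma+x^2),$$
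where $C_2$ depends only on $p,D,\eta,K_s$. Take $x=2C_2(\beta+\gamma)$, and choose $c_1$ so that $x\le\min(u_0/4,1/(2C_2))$. The right side is then at most $x$, and induction on $k$ proves the claim. □

*Proof of Theorem 3.1.* Let $\Omega$ be the event of Lemma 5.3, and take $c\le c_1/4$, to be decreased below. We show by induction on $k$ that, on $\Omega$ and for $i\in V_k$, step $k$ is accepted, (5.6) holds with absolute convergence, and
$$|u_i^k|_\infty\le2C_2(\beta+\gamma)\le u_0/4. \tag{5.11}$$

The induction hypothesis implies (5.4), so the proposed state satisfies (5.5). Substitute the series for the earlier states. Lemmas 5.3 and 5.4 justify the rearrangement and give (5.6) and (5.11). In particular $\|U_i^k\|\le1/2$, so $B_i^{(k)}$ is invertible.

Now (5.3) gives (a), and (5.2) gives (b), provided $c$ is small. For $m<k$ we have $B_i^{(m)}\preceq\bar B_i^{(m)}\preceq D\bar B_i^{(k)}$ by (5.1). Hence (b) at steps $m$ and $k$ yields
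$$\|\widehat\theta_i^{(k)}-\widehat\theta_i^{(m)}\|_{B_i^{(m)}}\le(1+\sqrt D)\,Cc\sqrt\Lambda\le\sqrt{2\Lambda}$$
for small $c$. Thus (2.1) holds and the step is accepted. None of the restrictions on $c$ depends on $k$. □

*Proof of Theorem 3.3.* Let $\deg T$ be the number of bias and noise nodes of $T$, and put
$$\Sigma_l=\sum_\nu\ \sum_{T\text{ of type }(k,\nu),\ \deg T\ge l}b(T)|T(i)|,\qquad l=1,2,3.$$
A leaf is never a Gram node, so every tree has degree at least one. A node that is not a leaf has at least two children. Therefore trees for $U_i^k$ have degree at least two, and trees for $z_i^k$ with more than one node have degree at least three.

The one-node trees for $z_i^k$ sum to $\Lambda^{-1/2}S_i^k(\widetilde\theta_i^{(k)}-\theta)$. By (5.2) and the identity $(I+U)^{-1}z=z-(I+U)^{-1}Uz$, we have on $\Omega$
$$\|\widehat\theta_i^{(k)}-\widetilde\theta_i^{(k)}\|_{\bar B_i^{(k)}}\le\sqrt\Lambda\,(\Sigma_3+2\Sigma_1\Sigma_2). \tag{5.12}$$
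The coefficient $b(T)$ is proportional to $\Lambda^{-\deg T/2}$. So the right side is nonincreasing in $\Lambda$, and we may evaluate it at $\Lambda_0$. Put
$$\mu=\beta+\gamma/\sqrt t=(\sigma+\delta\sqrt{N_{k^\circ}})/\sqrt{\Lambda_0}.$$

Let $T$ have $r$ noise nodes and degree $d_T\ge l$, and put $l'=\min(l,r)$. Use Lemma 5.2 with $q=2$ if $r\le t$, and Lemma 5.3 otherwise. In both cases
$$\|\mathbf 1_\Omega T(i)\|_{L_2}\le W(T)\,(r/t)^{l'/2}.$$
Write $b(T)=\beta^{d_T-r}\gamma^r\,b_1(T)$. Since $\beta,\gamma\le c_1/4$ and $d_T-r\ge l-l'$,
$$\beta^{d_T-r}\gamma^r(r/t)^{l'/2}\le d_T^{3/2}\,\mu^l\,(c_1/4)^{d_T-l}\le C\mu^l(c_1/2)^{d_T}.$$
Lemma 5.4, with both parameters equal to $c_1/2$, shows that $\sum_T(c_1/2)^{d_T}b_1(T)W(T)\le1$ for each type. Minkowski's inequality now gives $\|\mathbf 1_\Omega\Sigma_l\|_{L_2}\le C\mu^l$. By the Cauchy–Schwarz inequality, the expectation of the right side of (5.12) over $\Omega$ is at most $C\sqrt{\Lambda_0}\,\mu^3$, which is the stated bound. □
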